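# Exact one-way distillation from monitored quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A semicausal channel can return part of its output to the sender. Singh and Wilde used the unextendible entanglement to bound the rate at which parallel uses of such a channel yield perfect ebits or secret bits with one-way classical communication, and they left sequential protocols open. We determine both the parallel and the sequential rate for every finite-dimensional *monitored* channel: a channel that takes no input from the receiver and lets the sender learn which Kraus operator acted. Both rates have single-letter formulas. They are the same for ebits and secret bits, and neither two-extendible operations nor a fixed shared state changes them. In every dimension $d\ge2$, we find channels whose unextendible entanglement bound is $\log d$, whose sequential rate is at least $\log d-1$, and whose parallel rate is arbitrarily small. The formulas also cover every qubit channel without bit flips, whatever it returns to the sender. If the sender may declare failure, the rate of these qubit channels is a maximized Belavkin–Staszewski conditional entropy, and sequential protocols give no advantage. We also find this probabilistic rate for erasure channels that return an arbitrary quantum erasure flag.

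## I. Introduction

Alice and Bob would like to turn a noisy resource into perfect ebits or secret bits using local operations and one-way classical communication (one-way LOCC). In *exact* distillation they must always succeed. In *probabilistic* distillation Alice may declare failure, but the output must be perfect whenever she does not. For pure states, the two rates are the min-entropy and the von Neumann entropy of the marginal [6–8]. For noisy resources, the known results are mostly upper bounds and no-go theorems [1–3].

Singh and Wilde [1] studied these tasks for semicausal channels, which may return a system to Alice. They bounded the exact rate by the min-geometric unextendible entanglement $\widehat E^u_{\min}$, and the probabilistic rate by its Belavkin–Staszewski counterpart $\widehat E^u$. Their protocols use all copies of the channel in parallel, and they proposed sequential protocols as a direction for further work. They also asked how a noisy erasure flag affects the probabilistic rate, and gave numerical upper bounds for it. Their later work [4] treats nonzero error for states and point-to-point channels.

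Here we determine how far the bounds of [1] can be improved on several classes of channels, by finding the rates themselves (Table I).

First, we consider monitored channels. Such a channel applies a quantum instrument $\{\mathcal B_z\}_z$ from Alice to Bob and returns to Alice both the outcome $z$ and the system that purifies Bob's output. We prove that the parallel and sequential exact rates are

$$
R_{\rm par}=\log\sup_\rho\min_z\frac{\operatorname{Tr}\mathcal B_z(\rho)}{\|\mathcal B_z(\rho)\|},
\qquad
R_{\rm seq}=\min_{\alpha\in[0,1]}\log\sup_{\rho,\sigma}\min_z\frac{\operatorname{Tr}[\mathcal B_z(\rho)^\alpha]}{\|\mathcal B_z(\sigma)\|^\alpha}.
$$

The states $\rho$ and $\sigma$ have equal supports, and $z$ ranges over the outcomes that can occur. The optimal sequential protocol uses the two inputs in superposition and adjusts $\alpha$ as the outcomes arrive.

Next, we show that these rates can be almost as far apart as the dimension allows. On our examples, the bound of [1] is within one bit of the sequential rate, while the parallel rate is arbitrarily close to zero.

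Finally, we find the probabilistic rate $R_{\rm prob}$ for qubit phase noise and for the erasure channels considered in [1].

| Channel | Quantity | Result | Reference |
|---|---|---|---|
| Monitored | $R_{\rm par}$, $R_{\rm seq}$ | Formulas above | Theorems 1, 2 |
| A qudit family with $\widehat E^u_{\min}=\log d$ | $R_{\rm par}$, $R_{\rm seq}$ | At most $\varepsilon$, at least $\log d-1$ | Theorem 3 |
| Qubit phase noise | $R_{\rm par}$, $R_{\rm seq}$ | Formulas in a $2\times2$ matrix | Corollary 1 |
| Qubit phase noise | $R_{\rm prob}$ | $\max\widehat H(B\vert E)$ | Theorem 4 |
| Erasure with a quantum flag | $R_{\rm prob}$ | Closed form | Theorem 5 |

*Table I. Summary of results. None of these channels takes an input from Bob.*

That feedback helps at zero error goes back to Shannon [10] and Berlekamp [11], who studied classical communication. The control rule in our sequential protocol follows Blackwell's approachability method [12]. Our reduction of qubit channels to monitored ones uses Matsumoto's reverse test [13]. Regula, Lami, Berta, and Tomamichel [14] recently showed that the Belavkin–Staszewski relative entropy governs *dilution* tasks under a strengthened error criterion. In Theorem 4 it governs a distillation task.

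The rest of the paper is arranged as follows:

- Section II: Protocols, rates, and monitored channels.
- Section III: The consequence of two-extendibility behind all of our converse bounds.
- Section IV: Parallel and sequential exact distillation.
- Section V: Applications, and comparison with the unextendible entanglement.
- Section VI: Probabilistic distillation.

## II. Preliminaries

### A. States and channels

All systems are finite dimensional, logarithms are to base two, and $\|\cdot\|$ is the operator norm. For $X\ge0$ we set $\operatorname{Tr}X^0=\operatorname{rank}X$. We use the same symbol for a vector $v$ and the operator $|v\rangle\langle v|$.

The *flatness* of a nonzero operator $\beta\ge0$ is $\operatorname{fl}(\beta):=\operatorname{Tr}\beta/\|\beta\|$. Let $\Phi^K$ be the maximally entangled state of Schmidt rank $K$. By Nielsen's theorem [6], a pure state with unnormalized marginal $\beta$ can be converted into $\Phi^K$ with certainty by one-way LOCC if and only if

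$$K\le\operatorname{fl}(\beta).\tag{1}$$

A private state with $K$ key values [9] is a state supported on a projection

$$\Pi=\frac1K\sum_{i,j}|ii\rangle\langle jj|\otimes U_iU_j^\dagger,\tag{2}$$

where the unitaries $U_i$ act on shield systems held by Alice and Bob. The state $\Phi^K$ is a special case.

We consider channels $\mathcal N_{A\to A'B}$, where Alice holds $A$ and $A'$ and Bob holds $B$. These are the semicausal channels with no input for Bob. We write $\Gamma$ for the unnormalized Choi operator.

A bipartite channel is *two-extendible* [5] if it has a swap-covariant extension to two Bobs with the following property: discarding one Bob's output is the same as discarding his input and applying the original channel. Two-extendible superchannels are defined analogously in [1, Sec. VI B]. One-way LOCC operations are two-extendible.

### B. Distillation protocols

A protocol starts from one copy of a shared state $\mu_{CD}$, which does not depend on $n$, and uses $\mathcal N$ a total of $n$ times. A *parallel* protocol applies a free superchannel to $\mathcal N^{\otimes n}$, as in [1, Sec. VII]. A *sequential* protocol applies free bipartite channels before, between, and after the uses.

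An exact protocol always outputs its target, and its yield is $\log K$. A probabilistic protocol also gives Alice a flag and outputs the target whenever the flag indicates success. Its yield is $P_{\rm s}\log K$, where $P_{\rm s}$ is the success probability. The rate is the limit of the optimal yield divided by $n$.

Each rate has several variants. The target can be $\Phi^K$ or a private state, the free operations can be one-way LOCC or two-extendible, and $\mu$ is arbitrary. **We prove every lower bound for ebits, one-way LOCC, and trivial $\mu$. We prove every upper bound for private states, two-extendible operations, and arbitrary $\mu$.** Our formulas therefore hold for all variants. We write $R_{\rm par}$ and $R_{\rm seq}$ for the exact rates. Statements about $R_{\rm prob}$ hold for both parallel and sequential probabilistic protocols.

### C. Monitored channels

**Definition 1.** A channel $\mathcal N_{A\to A'B}$ is *monitored* if $A'=A''Z$ and it has an isometric extension

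$$V=\sum_{z\in\mathcal Z}L_z\otimes|z\rangle_Z\otimes|\phi_z\rangle_E,\tag{3}$$

where $L_z:A\to A''B$ and the unit vectors $\phi_z$ are linearly independent. We set $\mathcal B_z(\rho):=\operatorname{Tr}_{A''}[L_z\rho L_z^\dagger]$.

The environment's records $\phi_z$ need not be orthogonal. Every instrument $\{\mathcal B_z\}_z$ arises in this way. Examples include all isometries and, up to a local isometry, the erasure channel of [1] that returns the erased system to Alice.

We use two consequences of (3). First, if the shared state is pure and Alice measures $Z$ after a use of the channel, the shared state is again pure. Second, by linear independence, the Choi vector $\ell_z$ of $L_z\otimes|z\rangle$ lies in $\operatorname{supp}\Gamma$.

## III. A constraint from two-extendibility

In this section we show that the necessity of (1) extends to every vector in the support of the resource.

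Put $\mathsf A=CA^nA'^n$, $\mathsf B=DB^n$, and $Y_0=\mu\otimes\Gamma^{\otimes n}$. By the link product [15], the output of a protocol is $\Theta(Y_0)$ for a completely positive map $\Theta$ on $\mathsf{AB}$. For a two-extendible protocol there is also a completely positive map $\Upsilon$ on $\mathsf{AB}_1\mathsf B_2$ with

$$\operatorname{Tr}_2\circ\Upsilon=\Theta\circ\operatorname{Tr}_{\mathsf B_2},\qquad \operatorname{Tr}_1\circ\Upsilon=\Theta\circ\operatorname{Tr}_{\mathsf B_1},\tag{4}$$

where $\operatorname{Tr}_i$ discards the output of the $i$th Bob. For parallel protocols, (4) follows directly from the defining conditions in [1], since Bob's input to $\mathcal N$ is trivial. For sequential protocols, replace each free channel by its extension and discard one Bob's systems from the last round backward.

Let $M$ be the image under $\Theta^\dagger$ of the projection onto the success flag. For exact protocols, let $M=\Theta^\dagger(I)$. Equation (4) gives $M_{\mathsf{AB}_1}\otimes I_{\mathsf B_2}=M_{\mathsf{AB}_2}\otimes I_{\mathsf B_1}$, and hence $M=M_{\mathsf A}\otimes I_{\mathsf B}$. Define

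$$\beta(Y):=\operatorname{Tr}_{\mathsf A}[MY].$$

The same argument shows that a two-extendible channel cannot signal from Bob to Alice. Alice's side of a sequential protocol is therefore a sequence of channels in its own right. The operator $\beta(Y)$ is the unnormalized state of the systems $DB^n$ when Alice runs her side and succeeds, and Bob leaves those systems untouched.

**Lemma 1.** *For a two-extendible protocol whose target has $K$ key values, every vector $v\in\operatorname{supp}Y_0$ satisfies*

$$K\,\|\beta(v)\|\le\operatorname{Tr}\beta(v).$$

**Proof.** Let $\Pi_1$ and $\Pi_2$ be the projection (2) for Alice and the first or second Bob. On the range of $\Pi_1$, Alice's key equals the first Bob's key. Hence only the terms of $\Pi_2$ with $i=j$ contribute to $\Pi_1\Pi_2\Pi_1$. For each value $i$ of Alice's key, $\Pi_1|i\rangle\langle i|\Pi_1=\Pi_1/K$. Therefore

$$\Pi_1\Pi_2\Pi_1=K^{-2}\Pi_1.\tag{5}$$

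This is the monogamy of private states that underlies the bounds in [1, 2].

Let $T$ be the image under $\Theta^\dagger$ of the projection onto success and $\Pi$. Then $0\le T\le M$ and $\operatorname{Tr}[(M-T)Y_0]=0$, so $Tv=Mv$.

Fix a unit vector $e$ of $\mathsf B$. The success block of $\Upsilon(v_{\mathsf{AB}_1}\otimes e_{\mathsf B_2})$ has trace $\langle v|M|v\rangle$, and it is supported on $\Pi_1$ because $Tv=Mv$. By (4) and (5),

$$\operatorname{Tr}[T(\operatorname{Tr}_{\mathsf B}v\otimes e)]=K^{-2}\langle v|M|v\rangle.$$

Let $u=(I\otimes|e\rangle\langle e|)v$, so that $|u\rangle\langle u|\le\operatorname{Tr}_{\mathsf B}v\otimes e$. The Cauchy–Schwarz inequality gives

$$\langle e|\beta(v)|e\rangle=\langle u|M|v\rangle=\langle u|T|v\rangle\le\sqrt{\langle u|T|u\rangle\langle v|T|v\rangle}\le K^{-1}\langle v|M|v\rangle.$$

Since $\langle v|M|v\rangle=\operatorname{Tr}\beta(v)$, the claim follows. ∎

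## IV. Exact distillation from monitored channels

Throughout this section, a minimum over $z$ runs over the outcomes with $\mathcal B_z(\rho)\neq0$. We write $\mathcal B_{z^n}=\mathcal B_{z_1}\otimes\dots\otimes\mathcal B_{z_n}$.

### A. Parallel protocols

**Theorem 1.** *For every monitored channel,*

$$R_{\rm par}=\log F,\qquad F:=\sup_\rho\min_z\operatorname{fl}(\mathcal B_z(\rho)).$$

**Proof.** For achievability, Alice sends one share of a purification of $\rho$ through each use and measures $Z^n$. Flatness is multiplicative, so (1) gives the rate $\log\min_z\operatorname{fl}(\mathcal B_z(\rho))$.

For the converse, let $t>F$. As $\rho$ ranges over states, the tuples

$$\big(\operatorname{Tr}[\mathcal B_z(\rho)]\,I-t\,\mathcal B_z(\rho)\big)_z$$

form a compact convex set that contains no tuple of positive semidefinite operators. By separation, there are operators $Q_z\ge0$ such that

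$$S:=\sum_z\mathcal B_z^\dagger(Q_z),\qquad S':=\sum_z\operatorname{Tr}[Q_z]\,\mathcal B_z^\dagger(I)$$

satisfy $0\le S'<tS$. In particular, $S>0$ and $S'^{\otimes n}\le t^nS^{\otimes n}$.

Consider an exact parallel protocol. Choose a unit vector $\psi\in\operatorname{supp}\mu$, and let $\omega$ be the state of $A^n$ that the protocol prepares from $\psi$. The vector $v=\psi\otimes\ell_{z_1}\otimes\dots\otimes\ell_{z_n}$ satisfies $\operatorname{Tr}_D\beta(v)=\mathcal B_{z^n}(\omega)$. Lemma 1 therefore implies

$$K\,\mathcal B_{z^n}(\omega)\le|D|\operatorname{Tr}[\mathcal B_{z^n}(\omega)]\,I.$$

Take the trace against $Q_{z_1}\otimes\dots\otimes Q_{z_n}$ and sum over $z^n$. This gives $K\operatorname{Tr}[\omega S^{\otimes n}]\le|D|\operatorname{Tr}[\omega S'^{\otimes n}]$, and hence $K\le|D|t^n$. ∎

### B. Sequential protocols

For $\alpha\in[0,1]$, define

$$F_\alpha:=\sup_{\rho,\sigma}\min_z\frac{\operatorname{Tr}[\mathcal B_z(\rho)^\alpha]}{\|\mathcal B_z(\sigma)\|^\alpha},\tag{6}$$

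where the supremum is over pairs of input states with equal supports. Some possible outcome has $\operatorname{Tr}\mathcal B_z(\rho)\le\operatorname{Tr}\mathcal B_z(\sigma)$, so $F_\alpha\le|B|$. For a fixed pair, the minimum in (6) is continuous in $\alpha$. Thus $F_\alpha$ is lower semicontinuous and attains its minimum.

**Theorem 2.** *For every monitored channel,*

$$R_{\rm seq}=\min_{\alpha\in[0,1]}\log F_\alpha.$$

**Proof of the converse.** Fix $\alpha$ and define

$$\Lambda(\beta):=\frac{\operatorname{Tr}\beta^\alpha}{\|\beta\|^\alpha},\qquad\text{so that}\qquad\operatorname{fl}(\beta)\le\Lambda(\beta)\le\operatorname{rank}\beta.$$

We choose outcomes one at a time so that $\Lambda$ grows by a factor of at most $F_\alpha$ in each round.

Replace $\mu$ by a unit vector $\psi$ in its support and run Alice's side of the protocol. Let $\beta_t$ be the unnormalized state of $DB^t$ when the first $t$ uses are replaced by the operators $L_{z_i}\otimes|z_i\rangle$. Then $\Lambda(\beta_0)\le|D|$.

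Suppose that $\beta_t\ne0$, with spectral decomposition $\sum_uw_u|u\rangle\langle u|$ and $w_1\ge w_2\ge\dots>0$. Let $\omega$ be the joint unnormalized state of $DB^t$ and the next channel input. Its marginal on $DB^t$ is $\beta_t$. Define the input states

$$\omega_u:=\frac{\langle u|\omega|u\rangle}{w_u},\qquad\rho:=\frac{\sum_uw_u^\alpha\,\omega_u}{\sum_uw_u^\alpha},\qquad\sigma:=\omega_1.$$

If the next outcome is $z$, then $\beta_{t+1}=(\operatorname{id}\otimes\mathcal B_z)(\omega)$, whose diagonal blocks are $w_u\mathcal B_z(\omega_u)$. The function $X\mapsto\operatorname{Tr}X^\alpha$ is concave and unitarily invariant, so it does not decrease under pinching. Pinching onto these blocks and then using concavity gives

$$\operatorname{Tr}\beta_{t+1}^\alpha\le\sum_uw_u^\alpha\operatorname{Tr}[\mathcal B_z(\omega_u)^\alpha]\le\operatorname{Tr}[\beta_t^\alpha]\operatorname{Tr}[\mathcal B_z(\rho)^\alpha].\tag{7}$$

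The first block gives

$$\|\beta_{t+1}\|\ge\|\beta_t\|\,\|\mathcal B_z(\sigma)\|.\tag{8}$$

The support of $\sigma$ lies in that of $\rho$. Apply (6) to the pair $(\rho,(1-\varepsilon)\sigma+\varepsilon\rho)$ and let $\varepsilon\to0$. Since $\mathcal Z$ is finite, some $z$ with $\mathcal B_z(\rho)\ne0$ satisfies

$$\operatorname{Tr}[\mathcal B_z(\rho)^\alpha]\le F_\alpha\|\mathcal B_z(\sigma)\|^\alpha,$$

where the last factor is read as $1$ when $\alpha=0$. Choose this $z$ as $z_{t+1}$. Then $\beta_{t+1}\neq0$, because $\mathcal B_z(\omega_u)\ne0$ for some $u$. Equations (7) and (8) give $\Lambda(\beta_{t+1})\le F_\alpha\Lambda(\beta_t)$.

Finally, $\beta_n=\beta(\psi\otimes\ell_{z_1}\otimes\dots\otimes\ell_{z_n})$. By Lemma 1,

$$K\le\operatorname{fl}(\beta_n)\le\Lambda(\beta_n)\le|D|F_\alpha^n.\qquad∎$$

The converse suggests the protocol. Alice uses $\rho$ to enlarge one flat part of Bob's spectrum, and she uses $\sigma$ to hold down all the other eigenvalues. She takes $\alpha$ larger when the flat part has fallen further below the top of the spectrum.

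**Proof of achievability.** Fix $R<\min_\alpha\log F_\alpha$. For each $\alpha$, some pair $(\rho,\sigma)$ makes the minimum in (6) exceed $2^R$, and the same pair works in a neighborhood of $\alpha$. By compactness, a finite list of pairs contains a suitable pair for every $\alpha\in[0,1]$.

Fix a block length $m$. For a listed pair and a possible outcome string $\mathbf z\in\mathcal Z^m$, put

$$\rho_{\mathbf z}=\mathcal B_{\mathbf z}(\rho^{\otimes m}),\qquad\sigma_{\mathbf z}=\mathcal B_{\mathbf z}(\sigma^{\otimes m}).$$

Both are nonzero, since $\rho$ and $\sigma$ have equal supports. Choose $\kappa\ge1$ so that

$$\big|\log(\|\rho_{\mathbf z}\|/\lambda)\big|\le\kappa,\qquad\big|\log(\|\sigma_{\mathbf z}\|/\lambda)\big|\le\kappa\tag{9}$$

for all listed pairs, all possible $\mathbf z$, and all positive eigenvalues $\lambda$ of $\rho_{\mathbf z}$. These are finitely many conditions.

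*The invariant.* Alice measures $Z$ after every use, so the shared state is pure given her outcomes. Let $\beta$ be Bob's unnormalized marginal. Alice keeps track of a projection $P$ of rank $2^H$ and numbers $w>0$ and $\Delta\ge0$ such that

$$\beta P=wP,\qquad\|\beta\|\le2^{\kappa+\Delta}w.\tag{10}$$

Initially the systems are trivial, $H=\Delta=0$, and $w=1$.

*One block.* Alice sets $\alpha=\min\{\Delta/\kappa^2,1\}$ and takes a suitable pair $(\rho,\sigma)$ from the list. Controlled on her half of the Schmidt basis, she prepares a purification of $\rho^{\otimes m}$ on the range of $P$, and a purification of $\sigma^{\otimes m}$ on its complement. She sends the $m$ inputs and observes $\mathbf z$. Her Schmidt vectors remain orthogonal, so Bob's marginal becomes

$$\beta'=wP\otimes\rho_{\mathbf z}+\beta(I-P)\otimes\sigma_{\mathbf z}.$$

The operator $\rho_{\mathbf z}$ has at most $J=(m+1)^{|\mathcal Z||B|}$ distinct eigenvalues. Some positive eigenvalue $\lambda$, with eigenprojection $P_\lambda$ of rank $2^h$, therefore satisfies $2^h\lambda^\alpha\ge\operatorname{Tr}[\rho_{\mathbf z}^\alpha]/J$. Put $\delta=\log(\|\sigma_{\mathbf z}\|/\lambda)$. The choice of the pair gives

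$$h-\alpha\delta\ge mR-\log J.\tag{11}$$

Alice updates her data to

$$P'=P\otimes P_\lambda,\qquad w'=w\lambda,\qquad H'=H+h,\qquad\Delta'=\max\{\Delta+\delta,0\}.$$

By (9) and (10), the two blocks of $\beta'$ have norms at most $2^\kappa w'$ and $2^{\kappa+\Delta+\delta}w'$. Thus (10) is preserved.

*The rate.* Let $g(s)=\int_0^s\min\{u/\kappa^2,1\}\,du$ for $s\ge0$, and let $g(s)=0$ for $s\le0$. The derivative of $g$ is $\kappa^{-2}$-Lipschitz and equals $\alpha$ at $\Delta$. Since $|\delta|\le\kappa$,

$$g(\Delta')=g(\Delta+\delta)\le g(\Delta)+\alpha\delta+\tfrac12.$$

By (11), $H-g(\Delta)$ increases by at least $mR-\log J-\frac12$ in each block, whatever the outcomes. Also, $g(\Delta)\ge\Delta-\kappa^2$. After $k$ blocks, (10) gives

$$\log\operatorname{fl}(\beta)\ge H-\Delta-\kappa\ge k\big(mR-\log J-\tfrac12\big)-\kappa^2-\kappa.$$

Alice now announces her outcomes, and the parties apply (1). Letting $k\to\infty$ and then $m\to\infty$ achieves the rate $R$. ∎

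**Remark 1.** The converse proofs use only that the vectors $\ell_z$ lie in $\operatorname{supp}\Gamma$. Both formulas are therefore upper bounds for *every* channel $\mathcal N_{A\to A'B}$, with $\mathcal B_z(\rho)=\operatorname{Tr}_{A'}[L_z\rho L_z^\dagger]$ for any Kraus representation $\{L_z\}_z$.

## V. Applications

In this section we evaluate the two rates for channels that transmit a basis faithfully, and we compare them with the bounds of [1].

### A. Phase-noise channels

A *phase-noise channel* of dimension $d$ has an isometric extension

$$|b\rangle_A\mapsto|b\rangle_B|\chi_b\rangle_{A'E},\qquad b=0,\dots,d-1,$$

with arbitrary unit vectors $\chi_b$. Let $\eta_b=\operatorname{Tr}_{A'}\chi_b$. We say that the channel has *likelihood matrix* $W$ if

$$\eta_b=\sum_zW(z|b)\,|\phi_z\rangle\langle\phi_z|\tag{12}$$

for linearly independent unit vectors $\phi_z$. The rows of $W$ are indexed by $z$.

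**Lemma 2.** *Every qubit phase-noise channel has a likelihood matrix. In any dimension, a phase-noise channel with likelihood matrix $W$ is equivalent under one-way LOCC to the monitored channel (3) with*

$$L_z=\sum_b\sqrt{W(z|b)}\,|b\rangle_{A''}|b\rangle_B\langle b|_A.$$

**Proof.** For $d=2$, let $\eta=\eta_0+\eta_1$. The two operators $\eta^{-1/2}\eta_b\eta^{-1/2}$ sum to the identity on $\operatorname{supp}\eta$, so they have a common eigenbasis $\{|z\rangle\}$ there. Taking $\phi_z\propto\eta^{1/2}|z\rangle$ gives (12), as in [13].

For the equivalence, Alice can make a coherent copy of $b$ before sending. She can remove such a copy by measuring it in the Fourier basis and telling Bob which phase to correct. Controlled on the copy, she can convert between $\chi_b$ and $\sum_z\sqrt{W(z|b)}|z\rangle|\phi_z\rangle$, because both vectors purify $\eta_b$. ∎

For a matrix $G$ with positive entries, let $G^{\circ\alpha}$ be its entrywise power. Let $\|\cdot\|_{1/\alpha}$ be the operator norm on $\ell_{1/\alpha}$, with $1/0=\infty$.

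**Proposition 1.** *Let $G$ be a $d\times d$ matrix with positive entries such that $G_{bb}=1$ and $G_{ab}G_{bc}\le G_{ac}$. Consider a phase-noise channel with likelihood matrix $W$. Suppose that a positive multiple of each row of $G$ is a row of $W$, and that each row of $W$ is a nonnegative combination of rows of $G$. Then*

$$R_{\rm par}=\log\operatorname{spr}(G),\qquad R_{\rm seq}=\min_{\alpha\in[0,1]}\log\|G^{\circ\alpha}\|_{1/\alpha},$$

*where $\operatorname{spr}$ denotes the spectral radius.*

**Proof.** Let $r$ and $q$ be the diagonals of $\rho$ and $\sigma$. By Lemma 2, $\mathcal B_z(\rho)$ is diagonal with entries $W(z|b)r_b$. For $\alpha=0$ we get $F_0=d=\|G^{\circ0}\|_\infty$.

Let $\alpha>0$. As functions of a row $W(z|\cdot)$, both $\big(\sum_b(W(z|b)r_b)^\alpha\big)^{1/\alpha}$ and $\max_bW(z|b)q_b$ are homogeneous. The first is superadditive and the second is subadditive. The minima over $z$ in both theorems may therefore be taken over the rows of $G$.

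Put $a_z=\big(\sum_b(G_{zb}r_b)^\alpha\big)^{1/\alpha}$. Since $G_{zz}=1$,

$$\min_z\frac{a_z}{\max_bG_{zb}q_b}\le\min_z\frac{a_z}{q_z}\le\sum_za_z.$$

The assumption on $G$ gives $G_{zb}a_b\le a_z$, so equality holds for $q\propto a$. Hence

$$F_\alpha=\sup_r\Big(\sum_za_z\Big)^\alpha=\|G^{\circ\alpha}\|_{1/\alpha}.$$

For the parallel rate, set $\alpha=1$ and $q=r$. The Collatz–Wielandt formula gives $F\le\max_r\min_z(Gr)_z/r_z=\operatorname{spr}(G)$. The Perron vector satisfies $r\propto a$, so it attains this value. ∎

### B. Comparison with the unextendible entanglement

For a state, $\widehat E^u_\alpha(\omega_{AB})=\frac12\inf\widehat D_\alpha(\omega_{AB_1}\|\omega_{AB_2})$. The infimum is over extensions of $\omega$, and $\widehat D_\alpha$ is the geometric Rényi relative entropy. We use the following properties of the channel version from [1].

- It does not increase under one-way LOCC superchannels.
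- It equals $\log d$ for the noiseless qudit channel.
- It is at least the value of any state generated by one use of the channel and one-way LOCC.

The bounds $\widehat E^u_{\min}$ and $\widehat E^u$ are its limits as $\alpha\to0$ and $\alpha\to1$.

**Proposition 2.** *If a phase-noise channel has a likelihood matrix with positive entries, then $\widehat E^u_{\min}=\widehat E^u=\log d$.*

**Proof.** Alice can simulate the channel with a noiseless qudit channel, which gives the upper bound.

By sending half of $\Phi^d$ and measuring $Z$, she can generate a state $\sum_zp_z|z\rangle\langle z|\otimes\psi_z$, where each $\psi_z$ is pure with Schmidt rank $d$. By data processing, it suffices to consider extensions that are block diagonal in $z$. Their blocks have the form $p_z\psi_z\otimes\xi_z$. By [2, Lemma 9],

$$\widehat D_\alpha(\psi_z\|\operatorname{Tr}_B\psi_z\otimes\xi_z)\ge2\log d$$

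for every state $\xi_z$. The quantity $2^{(\alpha-1)\widehat D_\alpha}$ averages over the blocks, so $\widehat E^u_\alpha\ge\log d$ for all $\alpha\in(0,1)$. ∎

**Theorem 3.** *For every $d\ge2$ and $\varepsilon>0$, there is a monitored channel with $|A|=|B|=d$ such that*

$$R_{\rm par}\le\varepsilon,\qquad R_{\rm seq}\ge\log d-1,\qquad\widehat E^u_{\min}=\log d.$$

**Proof.** Let $x,y\in(0,1)$. Draw an integer $j$ with probability proportional to $y^j$ for $j\ge0$ and to $x^{-j}$ for $j\le0$. Let $z$ be the point of $\{0,\dots,d-1\}$ nearest to $b+j$. This defines $W(z|b)$, and we take the monitored channel of Lemma 2 with orthogonal records. Each row of $W$ is proportional to the corresponding row of

$$G_{zb}=\begin{cases}x^{b-z},&b\ge z,\\ y^{z-b},&b\le z.\end{cases}$$

For the first and last rows this follows by summing a geometric series. The quantity $-\log G_{zb}$ is a subadditive function of $b-z$, so Proposition 1 applies. Proposition 2 gives $\widehat E^u_{\min}=\log d$.

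Put $s=\sqrt{xy}$. Since $G_{zb}=s^{|z-b|}(x/y)^{(b-z)/2}$, the matrix $G$ is similar to the matrix with entries $s^{|z-b|}$. Bounding the row sums of the latter gives

$$R_{\rm par}\le\log\frac{1+s}{1-s}.$$

Applying Hölder's inequality to the all-ones vector gives, for every $\alpha$,

$$\|G^{\circ\alpha}\|_{1/\alpha}\ge\frac1d\sum_{z,b}G_{zb}^\alpha\ge\frac{d+1}2\,x^{d-1}.$$

Choose $x$ so that $x^{d-1}=d/(d+1)$, and then choose $y$ small enough. ∎

**Remark 2.** One use of a channel raises the geometric unextendible entanglement of a state by at most that of the channel [1, Sec. VI C]. This inequality can be iterated, so the bounds of [1] also hold for sequential protocols. On the channels of Theorem 3, no bound valid for sequential protocols can improve on $\widehat E^u_{\min}$ by more than one bit.

### C. Qubit channels

**Corollary 1.** *For a qubit phase-noise channel, let*

$$x=\max\{t:t\eta_0\le\eta_1\},\qquad y=\max\{t:t\eta_1\le\eta_0\}.$$

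*If $xy=0$, both exact rates vanish. If $xy>0$, then*

$$R_{\rm par}=\log(1+\sqrt{xy}),\qquad R_{\rm seq}=\min_{\alpha\in[0,1]}\log\left\|\begin{pmatrix}1&x^\alpha\\y^\alpha&1\end{pmatrix}\right\|_{1/\alpha},$$

*and $R_{\rm seq}>R_{\rm par}$ if and only if $x\ne y$. As $x\to1$ and $y\to0^+$, we have $R_{\rm par}\to0$ and $R_{\rm seq}\to\log\frac{1+\sqrt5}2$.*

**Proof.** By (12) and linear independence, the rows of $W$ generate the cone spanned by $(1,x)$ and $(y,1)$, and positive multiples of both vectors occur as rows. If $xy=0$, some row has a single nonzero entry, so $F_0=1$. Otherwise Proposition 1 gives the formulas.

At $\alpha=1$ the norm equals $1+\max\{x,y\}$, so the rates agree if $x=y$. If $x\ne y$, this value exceeds $1+\sqrt{xy}$. So does the norm for $\alpha<1$, since it is at least the spectral radius $1+(xy)^{\alpha/2}$ and $xy<1$.

For the limit, $\alpha=\frac12$ gives the upper bound. For the lower bound, the matrix dominates $U=\begin{pmatrix}1&x\\0&1\end{pmatrix}$ entrywise. The transpose of $U$ is obtained by permuting its rows and columns, so $U$ has the same norm for conjugate exponents. The Riesz–Thorin theorem then gives

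$$\|U\|_{1/\alpha}\ge\|U\|_2=\tfrac12\big(x+\sqrt{x^2+4}\big).\qquad∎$$

## VI. Probabilistic distillation

We now let Alice declare failure. For both families in this section, a parallel protocol is optimal.

### A. Phase-noise channels

For a distribution $r$, let $\eta_{BE}=\sum_br_b|b\rangle\langle b|\otimes\eta_b$. Its Belavkin–Staszewski conditional entropy is

$$\widehat H(B|E):=-\widehat D(\eta_{BE}\|I_B\otimes\eta_E),\qquad\widehat D(X\|Y):=\operatorname{Tr}[X\log(Y^{-1}X)],$$

with inverses taken on supports and $0\log0=0$.

**Theorem 4.** *For a phase-noise channel with a likelihood matrix $W$, and in particular for every qubit phase-noise channel,*

$$R_{\rm prob}=\max_r\widehat H(B|E)=\max_rH(B|Z),$$

*where $H(B|Z)$ is evaluated on the distribution $r_bW(z|b)$.*

**Proof.** Suppose that $X=\sum_za_z\phi_z$ and $Y=\sum_za'_z\phi_z$ with $a_z\ge0$ and $a'_z>0$. By linear independence, $X\log(Y^{-1}X)=\sum_za_z\log(a_z/a'_z)\,\phi_z$. Taking traces shows that $\widehat H(B|E)=H(B|Z)$.

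We work with the monitored channel of Lemma 2. For achievability, Alice inputs $\sum_b\sqrt{r_b}|b\rangle$ to each use. She measures $z^n$ and then the joint type of $(b^n,z^n)$, as in [8]. The remaining state is maximally entangled. With probability tending to one, its Schmidt rank is at least $2^{n(H(B|Z)-\varepsilon)}$, and she then applies (1).

For the converse, it suffices to bound $P_{\rm s}$ for each eigenvector $\psi$ in the support of $\mu$. For a function $f(b,z)$, define

$$\Psi[f]:=\sum_{b,z}f(b,z)\sqrt{W(z|b)}\,|b\rangle_A|b,z\rangle_{A'}|b\rangle_B|\phi_z\rangle_E.$$

The vector $\Psi[1]$ purifies $\Gamma$. We need two facts.

(i) For any finite family of functions $\{f_c\}_c$,

$$\sum_{c^n}\Big\|M^{1/2}\Big(\psi\otimes\bigotimes_i\Psi[f_{c_i}]\Big)\Big\|^2\le\Big(\max_b\sum_{c,z}W(z|b)|f_c(b,z)|^2\Big)^n.$$

Indeed, $\sum_c\operatorname{Tr}_E\Psi[f_c]$, divided by the maximum on the right, is the Choi operator of a trace-nonincreasing map. Running the protocol on such maps gives success weight at most one.

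(ii) If $f$ depends only on $z$, then $\Psi[f]\in\operatorname{supp}\Gamma\otimes E$. Let $P_{c^n}$ project $B^n$ onto the basis string $c^n$. For $v\in\operatorname{supp}Y_0\otimes E^n$, summing Lemma 1 over bases of $D$ and $E^n$ gives

$$\|M^{1/2}P_{c^n}v\|^2\le\frac{|D|}K\|M^{1/2}v\|^2.$$

Fix $s>0$ and a strictly positive conditional distribution $Q(b|z)$. Consider the entire vector-valued function

$$u(\zeta):=M^{1/2}\big(\psi\otimes\Psi[Q(b|z)^{\zeta/2}]^{\otimes n}\big).$$

It is bounded on vertical strips, and $\|u(0)\|^2=P_{\rm s}$. On the line $\operatorname{Re}\zeta=-s$, fact (i) gives

$$\|u(\zeta)\|^2\le\theta_s^n,\qquad\theta_s:=\max_b\sum_zW(z|b)Q(b|z)^{-s}.$$

On the line $\operatorname{Re}\zeta=1$, put $f_c(z)=Q(c|z)^{\zeta/2}$. Then $P_c\Psi[Q(b|z)^{\zeta/2}]=P_c\Psi[f_c]$ and $\sum_c|f_c(z)|^2=1$. Since $M$ acts trivially on $B^n$, facts (ii) and (i) give

$$\|u(\zeta)\|^2=\sum_{c^n}\Big\|M^{1/2}P_{c^n}\Big(\psi\otimes\bigotimes_i\Psi[f_{c_i}]\Big)\Big\|^2\le\frac{|D|}K.$$

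Hadamard's three-lines theorem now implies

$$P_{\rm s}\le\big(|D|\,\theta_s^{n/s}/K\big)^{s/(1+s)}.\tag{13}$$

It follows that $P_{\rm s}\log K\le\frac ns\log\theta_s+O(1)$, where the constant depends only on $s$ and $|D|$. Letting $n\to\infty$ and then $s\to0$ gives

$$R_{\rm prob}\le\max_r\sum_{b,z}r_bW(z|b)\log\frac1{Q(b|z)}.$$

The sum is linear in $r$ and convex in $Q$. By the minimax theorem, the infimum of the right-hand side over $Q$ is $\max_rH(B|Z)$. ∎

**Remark 3.** By (13), the success probability decays exponentially at every rate above $R_{\rm prob}$. If a vanishing error is allowed instead, the von Neumann conditional entropy $H(B|E)\ge\widehat H(B|E)$ is an achievable key rate [16].

### B. Erasure channels with a quantum flag

We return to the family considered in [1, Sec. VIII C]:

$$\mathcal E(\rho)=(1-p)\,\rho_B\otimes\tau_{A'}+p\operatorname{Tr}[\rho]\,|e\rangle\langle e|_B\otimes\tau^e_{A'}.$$

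The input has dimension $d$, the erasure symbol $e$ is orthogonal to the input space, and the flags $\tau$ and $\tau^e$ are arbitrary states.

**Theorem 5.** *Let $0<p<1$, let $\Pi^\perp$ project onto $\ker\tau^e$, and put $\nu=(1-p)\operatorname{Tr}[\Pi^\perp\tau]$. Then $R_{\rm prob}=\nu\log d$.*

**Proof.** Alice sends half of $\Phi^d$ through each use and measures $\{\Pi^\perp,I-\Pi^\perp\}$ on the flag. The outcome $\Pi^\perp$ certifies that there was no erasure. The number $N$ of certified pairs is binomial with parameters $n$ and $\nu$, which proves achievability.

For the converse, restrict $A'$ to $\operatorname{supp}(\tau+\tau^e)$ and define

$$M':=\operatorname{Tr}_{CA^n}[M_{\mathsf A}\,\mu_C].$$

The same construction applied to $\Theta^\dagger(I)$ has expectation one on every product state of $A'^n$, so it gives the identity. Hence $0\le M'\le I$. If $S$ is the set of unerased positions, the conditional success probability is $\operatorname{Tr}[M'\tau_S]$, where $\tau_S=\tau^{\otimes S}\otimes(\tau^e)^{\otimes S^c}$.

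In this branch Bob's systems occupy a subspace of dimension $|D|d^{|S|}$. If this dimension is less than $K$, Lemma 1 forces $\beta(v)=0$ for every vector $v$ in the support of the branch. Then $M'\tau_S=0$.

Because $A'=\operatorname{supp}\tau+\operatorname{supp}\tau^e$, the supports of the states $\tau_S$ with $|S|\le k$ span the subspace on which $N\le k$. Thus $M'$ is bounded by the projection onto the event $|D|d^N\ge K$. By Markov's inequality,

$$P_{\rm s}\log K\le\Pr\big[|D|d^N\ge K\big]\log K\le\log|D|+n\nu\log d.\qquad∎$$

For pure flags, the rate is $(1-p)(1-|\langle\tau|\tau^e\rangle|^2)\log d$. For the depolarized flags evaluated numerically in [1], it is zero whenever the erasure probability and the depolarizing parameter are both positive.

## VII. Conclusion

### A. Summary

We determined the parallel and sequential exact one-way distillation rates of all finite-dimensional monitored channels. Sequential protocols can come within one bit of the min-geometric unextendible entanglement on channels from which parallel protocols extract almost nothing. We also determined the probabilistic rate for phase-noise channels that have a likelihood matrix, and for erasure channels with a quantum flag. In all of these cases, secret bits are no easier to distill than ebits, and two-extendible operations do no better than one-way LOCC.

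### B. Future directions

For general channels that are not monitored, Remark 1 gives only upper bounds. Channels that take an input from Bob are not treated here. We have not found the probabilistic rate of a general monitored channel with nonorthogonal records, since the proof of Theorem 4 uses a common eigenbasis for Bob's conditional states. Phase-noise channels in dimension $d\ge3$ that have no likelihood matrix also remain open.

## References

[1] V. Singh and M. M. Wilde, *Unextendible entanglement of quantum channels*, arXiv:2407.15944.

[2] K. Wang, X. Wang, and M. M. Wilde, *Quantifying the unextendibility of entanglement*, New J. Phys. **26**, 033013 (2024), arXiv:1911.07433. Lemma numbering follows the 2021 arXiv version.

[3] V. Singh and M. M. Wilde, *No-go theorem for heralded exact one-way key distillation*, arXiv:2404.01392.

[4] V. Singh and M. M. Wilde, *Extendibility limits quantum-secured communication and key distillation*, arXiv:2410.21393.

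[5] E. Kaur, S. Das, M. M. Wilde, and A. Winter, *Extendibility limits the performance of quantum processors*, Phys. Rev. Lett. **123**, 070502 (2019).

[6] M. A. Nielsen, *Conditions for a class of entanglement transformations*, Phys. Rev. Lett. **83**, 436 (1999).

[7] F. Morikoshi and M. Koashi, *Deterministic entanglement concentration*, Phys. Rev. A **64**, 022316 (2001).

[8] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, *Concentrating partial entanglement by local operations*, Phys. Rev. A **53**, 2046 (1996).

[9] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, *Secure key from bound entanglement*, Phys. Rev. Lett. **94**, 160502 (2005).

[10] C. E. Shannon, *The zero error capacity of a noisy channel*, IRE Trans. Inf. Theory **2**(3), 8 (1956).

[11] E. R. Berlekamp, *Block coding with noiseless feedback*, Ph.D. thesis, MIT (1964).

[12] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. **6**, 1 (1956).

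[13] K. Matsumoto, *A new quantum version of f-divergence*, arXiv:1311.4722.

[14] B. Regula, L. Lami, M. Berta, and M. Tomamichel, *Quantum information processing under maximal distance measures*, arXiv:2610.06842.

[15] G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Theoretical framework for quantum networks*, Phys. Rev. A **80**, 022339 (2009).

[16] I. Devetak and A. Winter, *Distillation of secret key and entanglement from quantum states*, Proc. R. Soc. A **461**, 207 (2005).
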